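# Smooth convex functions and Lipschitz metrics on Alexandrov surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward splitting on a singular surface takes gradient steps on a convex and uniformly smooth function, and we determine where such a function can have a nonzero gradient. On a surface with curvature bounded from one side, this is possible at a point exactly when the curvature of small nearby balls is at most a constant times their radius, and exactly when the metric is Lipschitz in some chart. The three optimal constants are comparable. Consequently, every $C^{1,1/2}$ convex surface in $\mathbb R^3$ is intrinsically a Lipschitz Riemannian manifold, while for each $\alpha<1/2$ some $C^{1,\alpha}$ convex surface carries no such functions except constants.

## 1 Introduction

We want to understand on which singular surfaces $X$ the problem

$$\min_{x\in X}\ F(x)+G(x)$$

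can be posed with $F$ convex and uniformly smooth. Von Koch and Valkonen [12] assume this of $F$ in their forward-backward method. Their theory requires curvature bounds from both sides, whereas their examples, a cube and a capped cylinder, have only a lower bound. If $G$ is convex and $\nabla F$ vanishes at a solution, then the solution minimises both terms separately. The splitting is therefore of interest when $\nabla F$ does not vanish. *At which points of an Alexandrov surface can a convex, uniformly smooth function have a nonzero gradient?*

We show that the answer depends only on the curvature measure $\omega$. Such a function exists near $p$ if and only if

$$|\omega|(B(x,r))\le Kr\tag{1.1}$$

for some $K$ and all small balls near $p$. *The same condition characterises the existence of a chart in which the metric tensor is Lipschitz.* The best $K$, the best smoothness factor of a function with unit gradient, and the best Lipschitz constant of the metric agree up to absolute factors (Theorem 5.3).

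To our knowledge, only sufficient conditions for a Lipschitz chart were known. Under two-sided curvature bounds, distance coordinates provide one [6, 11]. Honda and Zhang [10, Theorem 4.14] recently reached this conclusion in all dimensions from a lower curvature bound and a positive injectivity radius. The latter assumption already fails on the capped cylinder. Under a one-sided bound alone, the metric is continuous on the regular set and of bounded variation in distance charts [14, 18, 19]. On surfaces, it has Sobolev regularity in isothermal charts [4, 21]. That curvature constrains smooth convex functions is also familiar from optimisation in hyperbolic space [8].

The usual charts do not suffice for our purpose: under (1.1), the metric may fail to be Lipschitz in every isothermal chart. We instead construct coordinate functions with bounded Hessian. This reduces to finding a bounded *symmetric* matrix field with prescribed divergence, or, by duality, to a trace inequality for the symmetric gradient. For the full gradient, that inequality is due to Meyers and Ziemer [17]. For the symmetric gradient, Gmeineder, Raiţă and Van Schaftingen [9] treat measures with growth $r^a$, $a>1$, and length measure on a line. We need arbitrary measures with $a=1$, so we include a proof of that case.

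We collect background in Section 2. In Section 3 we derive (1.1) from the existence of one smooth function, and obtain convex functions from Lipschitz charts. Section 4 contains the trace inequality, which we use in Section 5 to construct the charts and prove the main theorem. Section 6 treats the cube, the cylinder, and general convex surfaces.

## 2 Alexandrov surfaces

Geodesics are minimising and have unit speed. Metric balls are written $B(x,r)$, Euclidean discs $\mathbb D(z,r)$, and $\mathbb D_r:=\mathbb D(0,r)$. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants.

**Definition 2.1** (Alexandrov surface). An *Alexandrov surface* is a complete geodesic space $(X,d)$ that is homeomorphic to a surface without boundary, and locally has curvature bounded from below or from above in the sense of triangle comparison.

Such surfaces have bounded integral curvature [7, 22], and hence carry a signed curvature measure $\omega=\omega^+-\omega^-$. We use the following known properties. For the first, see [7, 16, 22]. For the others, see [2, 21]; the last is [21, Theorem 9.10].

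**Theorem 2.2** (Structure of Alexandrov surfaces).

1. Locally, $\omega^-\le|\kappa|\mathcal H^2$ if $\kappa$ is a lower curvature bound, and $\omega^+\le|\kappa|\mathcal H^2$ if it is an upper bound. The tangent cone $T_xX$ is a flat cone of total angle $2\pi-\omega(\{x\})>0$.
2. Every point has an *isothermal chart* $z$ onto a disc. In it, $d$ is locally the length metric of $e^u|dz|$, where $u$ is the sum of a harmonic function and $\frac1{2\pi}\int\log|z-\zeta|^{-1}\,d\omega(\zeta)$.
3. Let $D$ be an open disc bounded by a simple geodesic polygon with interior angles $\alpha_i$, and set $\operatorname{exc}D:=2\pi-\sum_i(\pi-\alpha_i)$. Then
$$\omega(D)-\omega^-(\partial D)\le\operatorname{exc}D\le\omega(D).$$
4. If $\omega(\{p\})=0$, then for each $\eta>0$ some neighbourhood of $p$ is $(1+\eta)$-bi-Lipschitz homeomorphic to an open subset of $\mathbb R^2$.

Item 3 is the Gauss–Bonnet formula, combined with the fact that the two turns of a geodesic are nonpositive and add up to its curvature.

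**Definition 2.3** (Curvature density). For $p\in X$, let

$$\Theta(p):=\lim_{R\searrow0}\ \sup\left\{\frac{|\omega|(B(x,r))}{r}\ :\ d(x,p)<R,\ 0<r<R\right\}\in[0,\infty].$$

The function $\Theta$ is upper semicontinuous, and $\Theta(p)<\infty$ means that (1.1) holds near $p$.

**Definition 2.4** (Lipschitz chart). A *$\Lambda$-Lipschitz chart* at $p$ is a chart sending $p$ to $0\in\mathbb R^2$, in which $d$ is locally the length metric of a Riemannian metric $g$ with $g(0)=I$ and $\|g(x)-g(y)\|\le\Lambda|x-y|$. We write $\Lambda(p)$ for the infimum of such $\Lambda>0$, with $\inf\emptyset=\infty$.

## 3 Convex analysis on Alexandrov surfaces

In [12], $F$ is called uniformly smooth with factor $L$ if $(F\circ\gamma)''\le L$ along every geodesic $\gamma$. A convex function with this property satisfies the following symmetric condition.

**Definition 3.1** (Smoothness). A locally Lipschitz function $F$ on an open set $U\subset X$ is *$L$-smooth* if $|(F\circ\gamma)''|\le L$, in the sense of distributions, along every geodesic $\gamma$ in $U$.

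Let $F$ be $L$-smooth, $L>0$. If $\xi$ is the initial direction of a geodesic in $U$ from $x$ to $y$, then

$$|F(y)-F(x)-d(x,y)D_xF(\xi)|\le\tfrac L2d^2(x,y).\tag{3.1}$$

We use three facts about locally Lipschitz semiconcave functions under either curvature bound [1, 13, 20].

- The differential $D_xF$ is concave and positively homogeneous on $T_xX$.
- Each point is the start of a *gradient curve* $\alpha$, which is locally Lipschitz and has right derivative $\nabla F(\alpha(t))$ for all $t$. It continues as long as it remains in a compact subset of $U$, and $(F\circ\alpha)'=|\nabla F|^2\circ\alpha$ almost everywhere.
- For nearby $x\ne z$, the first variation formula reads $D_xd(\cdot,z)(v)=-\max_\xi\langle v,\xi\rangle$. The maximum runs over the initial directions of geodesics from $x$ to $z$.

These facts apply to both $F$ and $-F$. We abbreviate $s(x):=|\nabla F(x)|$.

**Lemma 3.2** (Linearity of the differential). At each $x\in U$, either $D_xF=0$, or $T_xX$ is a Euclidean plane and $D_xF$ is linear.

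*Proof.* Being concave and convex, $D_xF$ is affine along the geodesics of the cone. In polar coordinates it has the form $rh(\varphi)$, where $h''+h=0$ and $h$ is periodic with period the total angle $\Omega$. If $h\neq0$, then $\Omega$ is a multiple of $2\pi$. If $\Omega\ge4\pi$, then for each $t\in[\pi,2\pi]$ the rays at $\varphi$ and $\varphi+t$ form a geodesic. This gives $h(\varphi+t)=-h(\varphi)$ for all such $t$, and forces $h=0$. ∎

In particular, $F$ and $-F$ have gradients of the same length.

**Lemma 3.3** (Gradient curves). Let a gradient curve $\alpha$ of $F$ and a point $z$ lie in a sufficiently small ball of $U$. Then

$$\left|\frac{d^+}{dt}\frac{d^2(\alpha(t),z)}2-\big(F(\alpha(t))-F(z)\big)\right|\le\frac L2d^2(\alpha(t),z).\tag{3.2}$$

Moreover, for $Lt\le1$,

$$s(\alpha(t))=s(\alpha(0))(1+O(Lt)),\qquad F(\alpha(t))-F(\alpha(0))=t\,s^2(\alpha(0))(1+O(Lt)).\tag{3.3}$$

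*Proof.* The estimate (3.2) is trivial if $\alpha(t)=z$. Otherwise, by the first variation formula and Lemma 3.2, the derivative equals $-d(\alpha(t),z)D_{\alpha(t)}F(\xi)$ for the direction $\xi$ of some geodesic to $z$. Now apply (3.1).

Let $\beta$ be a second gradient curve, and $\psi(a,b):=\frac12d^2(\alpha(a),\beta(b))$. Integrating (3.2) first in one variable and then in the other shows that $|\frac d{dt}\psi(t,t)|\le2L\psi(t,t)$ almost everywhere. The distance between the curves thus changes by a factor between $e^{-Lt}$ and $e^{Lt}$. Take $\beta=\alpha(\cdot+h)$, divide by $h$, and let $h\searrow0$. This gives the first part of (3.3), and integration gives the second. ∎

**Lemma 3.4** (Lipschitz slope). If $s(p)=1$, then near $p$ we have $\frac12\le s\le2$ and $|s(x)-s(y)|\le CL\,d(x,y)$.

*Proof.* Let $S$ bound $s$ near $p$. Take $x,y$ close to $p$, and set $\delta:=d(x,y)$ and $T:=\delta/S$. Let $\alpha,\beta$ be the gradient curves from $x,y$, and define $\psi$ as above. On $[0,T]^2$ we have $d(\alpha(a),\beta(b))\le3\delta$, so (3.2) gives

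$$\partial_a\psi=F(\alpha(a))-F(\beta(b))+O(L\delta^2),\qquad\partial_b\psi=F(\beta(b))-F(\alpha(a))+O(L\delta^2).$$

Computing $\psi(T,T)-\psi(0,0)$ along the two halves of the boundary of this square yields

$$F(\beta(T))-F(y)=F(\alpha(T))-F(x)+O(L\delta^2).$$

By (3.3), therefore, $|s^2(x)-s^2(y)|\le CLS\delta$. Hence $s$ is continuous. After shrinking the neighbourhood, we have $\frac12\le s\le2$ and may take $S=2$. ∎

### 3.1 Curvature bounds

We now surround a small ball by a geodesic square whose sides make angles of almost $\pi/4$ with the gradient lines. It suffices to know the angles of this square modulo $\pi/2$, so orientations play no role.

**Proposition 3.5** (Smoothness controls curvature). If $F$ is $L$-smooth near $p$ and $s(p)=1$, then $\Theta(p)\le CL$.

*Proof.* By Lemma 3.2, $\omega(\{p\})=0$. We work in a neighbourhood of $p$ on which Lemma 3.4 holds, which has $|\omega|$-measure at most $\pi/4$, and which has a $(1+\eta)$-bi-Lipschitz chart. Here $\eta$ is a small absolute constant. Let $x$ be close to $p$, and $\rho>0$ small.

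By the intermediate value theorem, the coordinate circle of radius $\rho$ about $x$ contains antipodal points $y_1,y_2$ with $F(y_1)=F(y_2)$. Let $m$ be the midpoint of a geodesic between them, and set $\ell:=d(m,y_1)$ and $s_0:=s(m)$. Then $\ell=(1+O(\eta))\rho$ and $F(m)=F(y_i)+O(L\ell^2)$.

Follow the gradient curves of $F$ and $-F$ from $m$ for time $\ell/s_0$, reaching $z_1$ and $z_2$. By (3.3), and by integrating (3.2),

$$F(z_j)-F(y_i)=\pm s_0\ell+O(L\ell^2),\qquad d^2(z_j,y_i)=2\ell^2+O(L\ell^3),\tag{3.4}$$

with the plus sign for $j=1$. The first relation and Lemma 3.4 also give $d(z_1,z_2)\ge2\ell-O(L\ell^2)$.

Join $y_1,z_1,y_2,z_2$ cyclically by geodesics. In the chart, these distance relations place the four points near the vertices of a square centred at $x$ with half-diagonal $\rho$. If $\eta$ and $L\ell$ are small enough, each geodesic stays within $\rho/100$ of the corresponding side. Opposite geodesics are then disjoint, and adjacent ones meet only close to their common vertex. Replace each vertex by the farthest common point of its two geodesics. We obtain a simple geodesic quadrilateral that winds once around $B(x,\rho/2)$. It bounds a disc $D$ with

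$$B(x,\rho/2)\subset D\subset B(x,2\rho).$$

By (3.4) and $L$-smoothness, the derivative of $F$ is $\pm s_0/\sqrt2+O(L\ell)$ everywhere along each side. At each vertex, $s=s_0+O(L\ell)$ and the tangent cone is a plane. Both sides therefore make an angle with $\nabla F$ that is within $O(L\ell)$ of $\pi/4$ or $3\pi/4$. It follows that each interior angle, and hence $\operatorname{exc}D$, is within $O(L\ell)$ of a multiple of $\pi/2$. Since $|\operatorname{exc}D|\le|\omega|(\overline D)\le\pi/4$, we conclude that $|\operatorname{exc}D|\le CL\rho$.

Under a lower bound $\kappa$, we have $\omega^-(\partial D)=0$, so $|\omega|(D)=\operatorname{exc}D+2\omega^-(D)$. Under an upper bound, $|\omega|(D)\le-\operatorname{exc}D+2\omega^+(D)$. In both cases, Theorem 2.2(1) gives

$$|\omega|(B(x,\rho/2))\le CL\rho+C|\kappa|\rho^2.$$

The claim follows. ∎

### 3.2 Convex functions from Lipschitz charts

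Geodesics of Lipschitz metrics are known to be $C^{1,1}$ [15]. We repeat the short argument in order to track the constant.

**Proposition 3.6** (Existence of convex functions). If $p$ has a $\Lambda$-Lipschitz chart, then a geodesically convex neighbourhood of $p$ carries a strongly convex, $C\Lambda$-smooth function $F$ with $|\nabla F(p)|=1$.

*Proof.* Shrink the chart so that $\frac12I\le g\le2I$. A geodesic $c$ minimises the energy $\int g(c)c'\cdot c'$, and satisfies $\frac12\le|c'|^2\le2$. Compare it with $c+\epsilon\zeta$, where $\zeta$ is a test function and $\epsilon\to0$ from either side. This gives

$$\left|\int g(c)c'\cdot\zeta'\right|\le\Lambda\int|\zeta|.$$

Thus $g(c)c'$ is $\Lambda$-Lipschitz, and $|c''|\le C_0\Lambda$ for an absolute constant $C_0$.

Set $M:=4C_0\Lambda$ and $F(x):=x_1+M|x|^2$. Where $|c|\le1/M$, we have $(|c|^2)''\ge\frac12$ and

$$M/4\le(F\circ c)''=c_1''+2M|c'|^2+2Mc\cdot c''\le5M.$$

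The first inequality shows that small coordinate discs about $0$ are convex. Finally, $g(0)=I$ gives $|\nabla F(p)|=1$. ∎

## 4 The symmetric divergence equation

For a measure $\mu$ on $\mathbb R^2$, write $\|\mu\|_*:=\sup_{z,r}|\mu|(\mathbb D(z,r))/r$. Let $V$ be the space of symmetric $2\times2$ matrices, with inner product $A:B$. For $v\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, set

$$e:=\tfrac12(Dv+Dv^\top).$$

We will prove that $\int|v|\,d|\mu|\le C\|\mu\|_*\|e\|_1$.

We measure cancellation in $e$ by the defect in the triangle inequality, an idea taken from the theory of Sobolev martingales [5, 23]. We combine it with the standard devices of a random lattice and a corona decomposition.

### 4.1 Triadic squares

For $t\in[0,1)^2$ and $j\ge0$, the squares of *generation* $j$ are the half-open cells of the lattice $t+3^{-j}\mathbb Z^2$. We write $\widehat Q$ for the parent of $Q$, $Q^\circ$ for its middle child, and $kQ$ for its concentric dilate. The relation $P\sim Q$ means that $P$ has the same generation as $Q$ and $P\subset3Q$.

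For a unit matrix $\theta\in V$, set

$$e_P:=\int_Pe,\qquad\delta_\theta(P):=|e_P|-\theta:e_P,\qquad m(Q):=\sum_{P\sim Q}|e_P|,\qquad A_\theta(Q):=\sum_{P\sim Q}\delta_\theta(P).$$

Let $\theta_Q$ minimise $\theta\mapsto A_\theta(Q)$. The minimum value is $\beta(Q):=m(Q)-|\int_{3Q}e|\ge0$.

If $e_P\ne0$, then $\delta_\theta(P)=\frac12|e_P|\,\big|\theta-e_P/|e_P|\big|^2$. For unit matrices $\theta,\theta'$, it follows that

$$m(Q)|\theta-\theta'|^2\le4A_\theta(Q)+4A_{\theta'}(Q),\qquad A_{\theta'}(Q)\le2A_\theta(Q)+m(Q)|\theta-\theta'|^2.\tag{4.1}$$

Since $3P^\circ=P$, we also have

$$\sum_{\widehat{P'}=P}\delta_\theta(P')=\delta_\theta(P)+\beta(P^\circ),\tag{4.2}$$

and the same identity holds with $|e_P|$ in place of $\delta_\theta(P)$.

For $Q$ of generation $j$, let $\beta_k(Q)$ be the sum of $\beta(P^\circ)$ over the squares $P\subset3Q$ of generations $j,\dots,j+k-1$. Summing over the squares $P\subset3Q$ of generation $j+k$, we get from (4.2) that

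$$\sum_P\delta_\theta(P)=A_\theta(Q)+\beta_k(Q),\qquad\sum_P|e_P|=m(Q)+\beta_k(Q).\tag{4.3}$$

Finally, set $N(Q):=\sum_{k\ge1}3^{-k}\beta_k(Q)$.

**Lemma 4.1** (Choice of lattice). For some $t$, we have $\sum_Q(\beta(Q)+N(Q))\le C\|e\|_1$.

*Proof.* For $j\ge-1$, let $a_j\le\|e\|_1$ be the $L^1$ norm of the sliding average of $e$ over squares of side $3^{-j}$. The mean over $t$ of the sum of $\beta(Q)$ over generation $j$ is $9(a_j-a_{j-1})$. These means telescope, so $\sum_Q\beta(Q)\le9\|e\|_1$ for some $t$.

A square $P$ of generation $i$ lies in $3Q$ for nine squares $Q$ of each generation $j\le i$. In each of the corresponding $N(Q)$, the term $\beta(P^\circ)$ has weight at most $3^{j-i}$. This bounds $\sum_QN(Q)$. ∎

We fix this lattice from now on.

**Lemma 4.2** (Test functions). Let $Q$ have generation $j$. Let $|f|\le1$ and $\operatorname{Lip}f\le3^j$, and let $M\in V$ be a unit matrix. Then

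$$\left|\int_{3Q}f\,M:e\right|\le C\big(m(Q)+N(Q)\big).\tag{4.4}$$

If also $f\ge0$, and $M:\theta\le-c<0$ for a unit matrix $\theta$, then

$$\int_{3Q}f\,M:e\le Cc^{-2}\big(A_\theta(Q)+N(Q)\big).\tag{4.5}$$

*Proof.* On each square of generation $j+k$, let $f_k$ equal the infimum of $f$ over that square. Then $f=f_0+\sum_{k\ge1}(f_k-f_{k-1})$ uniformly, and $0\le f_k-f_{k-1}\le C3^{-k}$. Together with (4.3), this gives (4.4).

If $M:e_P>0$, then $\big|\theta-e_P/|e_P|\big|>c$. Hence $M:e_P\le2c^{-2}\delta_\theta(P)$ for every $P$. When $f\ge0$, all terms in the expansion of $f$ are nonnegative, and (4.3) gives (4.5). ∎

The next lemma selects directions that approximate those of $e$ and rarely change from one generation to the next.

**Lemma 4.3** (Corona decomposition). For each $\epsilon\in(0,1)$, there are unit matrices $\vartheta_Q$ and a family $\mathcal R$ of *roots*, containing generation $0$, with the following properties. If $R(Q)$ is the smallest root containing $Q$, then $|\vartheta_Q-\vartheta_{R(Q)}|\le\epsilon$. Moreover, with $Y(Q):=A_{\vartheta_Q}(Q)$,

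$$\sum_QY(Q)\le C\|e\|_1,\qquad\sum_{R\in\mathcal R}m(R)\le C\epsilon^{-2}\|e\|_1.\tag{4.6}$$

*Proof.* Call a square $Q$ of positive generation *light* if $m(Q)<m(\widehat Q)/144$. Set $\vartheta_Q:=\vartheta_{\widehat Q}$ if $Q$ is light, and $\vartheta_Q:=\theta_Q$ otherwise. In the second case, $Y(Q)=\beta(Q)$. In the first, (4.1) and (4.3) give

$$Y(Q)\le2A_{\theta_{\widehat Q}}(Q)+m(Q)|\theta_{\widehat Q}-\vartheta_{\widehat Q}|^2\le2\beta(\widehat Q)+6N(\widehat Q)+\tfrac1{18}Y(\widehat Q).$$

Sum over finitely many generations. The sums are finite because $e$ has compact support. As each square has nine children, the last term can be absorbed, and Lemma 4.1 gives the first bound in (4.6).

We now grow a tree $\mathcal T$ from each root $R$, one generation at a time. The children of its latest generation are the *candidates*. A candidate $S$ is a *trigger* if $|\vartheta_S-\vartheta_R|>\epsilon$. Every candidate contained in $5S$, for a trigger $S$ of the same tree and generation, becomes a new root. The remaining candidates join $\mathcal T$. This ensures that $|\vartheta_Q-\vartheta_{R(Q)}|\le\epsilon$.

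A trigger is never light, because its parent belongs to $\mathcal T$. If a root $R'$ is created by $S$, then $3R'\subset7S\subset3\widehat S$. By (4.3),

$$m(R')\le m(\widehat S)+\beta_1(\widehat S)\le144\,m(S)+3N(\widehat S).$$

Each trigger creates at most $25$ roots, and generation $0$ contributes at most $9\|e\|_1$ to (4.6). It thus remains to bound the sum of $m(S)$ over all triggers. By (4.1),

$$\epsilon^2m(S)\le4A_{\vartheta_R}(S)+4Y(S).\tag{4.7}$$

Consider the triggers of a single tree $\mathcal T$. If $S'$ has a later generation than $S$, then its ancestor in the generation of $S$ belongs to $\mathcal T$, and so lies outside $5S$. Hence $3S\cap3S'=\emptyset$. The squares $P\sim S$, as $S$ runs over these triggers, therefore form a disjoint family, in which each square arises from at most nine triggers.

Let $\mathcal T^+$ consist of the squares $P\sim Q$ with $Q\in\mathcal T$. The strict ancestors of the members of our disjoint family, back to the generation of $R$, all lie in $\mathcal T^+$. Apply (4.2) to these ancestors, starting from the nine squares $P\sim R$. Since $\delta_{\vartheta_R}\ge0$, we obtain

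$$\sum_SA_{\vartheta_R}(S)\le9Y(R)+9\sum_{P\in\mathcal T^+}\beta(P^\circ).$$

Each square lies in $\mathcal T^+$ for at most nine trees, and is a trigger of at most one. Summing (4.7) over all trees proves the second bound in (4.6). ∎

### 4.2 The key estimate

We recover $v(x)$ by integrating $e$ along rays from $x$. At each scale, we choose rays along which the main part of $e$ contributes with a negative sign. The choice has to be changed only at roots.

**Lemma 4.4** (Trace inequality). For all $v\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ and all measures $\mu$,

$$\int|v|\,d|\mu|\le C\|\mu\|_*\|e\|_1.$$

*Proof.* By scaling, we may assume that $\operatorname{diam}\operatorname{supp}v<1/3$. It suffices to bound the integral of $(a\cdot v)^+$ for each of the four signed coordinate vectors $a$.

*Choice of rays.* Given a unit matrix $\nu\in V$, choose $\xi_0\in S^1$ and $\sigma=\pm1$ with $\sigma\,(\xi_0\otimes\xi_0):\nu<0$. Choose a basis $M_1,M_2,M_3$ of unit matrices with $M_i:\nu<0$, in which $\sigma\,\xi_0\otimes\xi_0$ has positive coordinates. On a symmetric neighbourhood $W\subset S^1$ of $\pm\xi_0$, we then have

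$$\sigma\,\xi\otimes\xi=\sum_ic_i(\xi)M_i$$

with smooth $c_i>0$.

Take an even, nonzero function $0\le\chi_0\in C_c^\infty(W)$, and let $H:=\int\chi_0\,\xi\otimes\xi\,d\xi$. For a large constant $b$, the function $\chi:=\chi_0(\xi)(b-\sigma\,\xi\cdot H^{-1}a)$ is nonnegative and satisfies $\sigma\int\chi\,\xi\,d\xi=-a$.

By compactness, finitely many such *kernels* $k=(\sigma,\chi,(M_i))$ suffice, in the following sense. There are absolute constants $\epsilon,c\in(0,1)$ such that each unit matrix $\nu$ can be assigned one of these kernels with

$$M_i:\theta\le-c\quad\text{for all unit }\theta\text{ with }|\theta-\nu|\le\epsilon.$$

We apply Lemma 4.3 with this $\epsilon$.

*Representation.* Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $[0,\frac13]$ and $0$ on $[\frac23,\infty)$. For $x\in\operatorname{supp}v$, define

$$I_j^k:=\sigma\int_{S^1}\chi(\xi)\int_0^\infty\varphi(3^jr)\,(\xi\otimes\xi):e(x+r\xi)\,dr\,d\xi.$$

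Since $(\xi\otimes\xi):e(x+r\xi)=\partial_r[\xi\cdot v(x+r\xi)]$, integration by parts gives

$$I_j^k=a\cdot v(x)-\int h^k(y)\cdot v(x+3^{-j}y)\,dy,\qquad h^k(r\xi):=\sigma\chi(\xi)\frac{\varphi'(r)}r\,\xi.\tag{4.8}$$

In particular, $I_0^k=a\cdot v(x)$. By its definition, $I_j^k\to0$ as $j\to\infty$.

Let $Q_j$ be the square of generation $j$ containing $x$, and let $k_j$ be the kernel assigned to $\vartheta_{R(Q_j)}$. Then

$$a\cdot v(x)=\sum_{j\ge0}\Big[\big(I_j^{k_j}-I_{j+1}^{k_j}\big)+\big(I_{j+1}^{k_j}-I_{j+1}^{k_{j+1}}\big)\Big].\tag{4.9}$$

*Change of scale.* We have

$$I_j^k-I_{j+1}^k=3^j\sum_i\int f_i(3^j(z-x))\,M_i:e(z)\,dz,$$

where $f_i(r\xi):=r^{-1}(\varphi(r)-\varphi(3r))\chi(\xi)c_i(\xi)$ is smooth, nonnegative, and supported in $\mathbb D_1$. The integrands are supported in $3Q_j$. Applying (4.5) with $\theta=\vartheta_{Q_j}$ bounds the first difference in (4.9) from above by $C3^j(Y+N)(Q_j)$.

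*Change of kernel.* The second difference vanishes unless $Q_{j+1}$ is a root. Each field $h^k$ has integral $a$ and is parallel to $y$. Thus $h:=h^k-h^{k'}$ satisfies $\int h=0$ and $\int(y_1h_2-y_2h_1)=0$.

By the first identity, $h=\operatorname{div}\Sigma$ for a smooth matrix field $\Sigma$ compactly supported in $(-1,1)^2$. By the second, $\Sigma_{12}-\Sigma_{21}$ has integral zero. It therefore equals $\partial_1q_1+\partial_2q_2$ for smooth $q_i$ compactly supported in the same square. Adding the divergence-free rows $(\partial_2q_i,-\partial_1q_i)$ makes $\Sigma$ symmetric. Now (4.8) and (4.4) give

$$|I_j^k-I_j^{k'}|=3^j\left|\int\Sigma(3^j(z-x)):e(z)\,dz\right|\le C3^j(m+N)(Q_j).$$

The constant is absolute because there are finitely many kernels.

Inserting both estimates into (4.9), we obtain

$$(a\cdot v(x))^+\le C\sum_{j\ge0}3^j\big(Y+N+\mathbf 1_{\mathcal R}\,m\big)(Q_j).$$

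A square of generation $j$ has $|\mu|$-measure at most $3^{-j}\|\mu\|_*$. Integration in $x$ and Lemmas 4.1 and 4.3 finish the proof. ∎

We identify $\mathbb R^2$ with $\mathbb C$, and denote Wirtinger derivatives by the subscripts $z$ and $\bar z$.

**Corollary 4.5** (Bounded solutions). For each complex measure $\mu$ with $\|\mu\|_*<\infty$, there are a *real* function $b$ and a complex function $q$ on $\mathbb C$ such that

$$b_z+q_{\bar z}=\mu,\qquad\|b\|_\infty+\|q\|_\infty\le C\|\mu\|_*.$$

*Proof.* Write $\mu=\mu_1-i\mu_2$. By Lemma 4.4, the map $e\mapsto-\int v_1\,d\mu_1-\int v_2\,d\mu_2$ is a well-defined bounded functional on a subspace of $L^1(\mathbb R^2;V)$. The Hahn–Banach theorem gives $\Sigma\in L^\infty(\mathbb R^2;V)$ with $\operatorname{div}\Sigma=(\mu_1,\mu_2)$ and $\|\Sigma\|_\infty\le C\|\mu\|_*$. Take $b:=\Sigma_{11}+\Sigma_{22}$ and $q:=\Sigma_{11}-\Sigma_{22}-2i\Sigma_{12}$. ∎

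## 5 Lipschitz coordinates

We first rescale a neighbourhood of $p$ so that its conformal factor becomes small.

**Lemma 5.1** (Normalisation). Let $\Theta(p)<K<\infty$. For all sufficiently small $\rho>0$, the rescaled surface $(X,4d/\rho)$ has a chart onto $\mathbb D_{1/2}$, centred at $p$, with length element $e^u|dz|$. Here $u$ extends to a function compactly supported in $\mathbb D_1$ with

$$\|u\|_\infty+\|\nabla u\|_4+\|\Delta u\|_*\le CK\rho.\tag{5.1}$$

*Proof.* Start from an isothermal chart centred at $p$. Since $\omega(\{p\})=0$, we may shrink it to a disc of diameter at most $1$ and $|\omega|$-measure at most $\pi$.

On a smaller disc, Jensen's inequality bounds $e^{u(z)}$ by a constant times an average over $\zeta$ of $|z-\zeta|^{-1/2}$. Integrating along segments gives $d(z,z')\le C'|z-z'|^{1/2}$, where $C'$ depends on the chart. By (1.1), small coordinate discs of radius $r$ have $|\omega|$-measure at most a constant times $r^{1/2}$. The logarithmic potential of $\omega$, and hence $u$, is therefore continuous. We dilate the coordinate so that $u(0)=0$. Small discs near $0$ then satisfy $|\omega|(\mathbb D(z,r))\le2Kr$.

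On $\mathbb D_\rho$, write $u=h+u_\rho$, where

$$u_\rho(z):=\frac1{2\pi}\int_{\mathbb D_\rho}\log\frac\rho{|z-\zeta|}\,d\omega(\zeta)$$

and $h$ is harmonic. After dilating $\mathbb D_\rho$ to $\mathbb D_1$, the measure $\mu:=|\omega|$ restricted to this disc has $\|\mu\|_*\le CK\rho$. This gives $|u_\rho|\le CK\rho$. Moreover, Hölder's inequality shows that

$$\left(\int\frac{d\mu(\zeta)}{|z-\zeta|}\right)^4\le\left(\int\frac{d\mu(\zeta)}{|z-\zeta|^{5/6}}\right)^3\int\frac{d\mu(\zeta)}{|z-\zeta|^{3/2}}.$$

The first factor on the right is at most $C\|\mu\|_*^3$, and the second has integral at most $C\|\mu\|_*$ over $\mathbb D_1$. Thus $\|\nabla u_\rho\|_{L^4(\mathbb D_1)}\le CK\rho$ in the dilated coordinate.

It remains to remove $h$. We have $\sup_{\mathbb D_\rho}|h|\to0$ as $\rho\to0$. Let $h^*$ be the harmonic conjugate with $h^*(0)=0$, and set $w(z):=\int_0^ze^{h+ih^*}$. For small $\rho$, the derivative $w'$ is close to $1$ on $\mathbb D_{\rho/2}$. So $w$ is a conformal coordinate there, its image contains $\mathbb D_{\rho/4}$, and the length element is $e^{u_\rho}|dw|$.

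In the coordinate $4w/\rho$, the function $u_\rho$ satisfies the bounds (5.1) on $\mathbb D_1$. Multiply it by a fixed cutoff that equals $1$ on $\mathbb D_{1/2}$. The bounds persist, because $\|f\,dA\|_*\le C\|f\|_4$ whenever $f$ is supported in $\mathbb D_1$. ∎

The Hessian of a real function $F$ for the metric $e^{2u}|dz|^2$ is the matrix

$$\operatorname{Hess}F=D^2F-\nabla u\otimes\nabla F-\nabla F\otimes\nabla u+(\nabla u\cdot\nabla F)I,$$

where all derivatives on the right are Euclidean. Its trace is $4F_{z\bar z}$. The entries of its trace-free part are fixed multiples of the real and imaginary parts of $F_{zz}-2u_zF_z$. Although $\nabla u$ may be unbounded, we can make both parts bounded.

**Lemma 5.2** (Functions with bounded Hessian). There is an absolute constant $\lambda_0>0$ with the following property. Let $u$ be compactly supported in $\mathbb D_1$, with $\|\nabla u\|_4+\|\Delta u\|_*\le\lambda\le\lambda_0$. For each unit vector $a$, there is $F\in W^{2,4}(\mathbb D_1)$ such that

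$$\|\nabla F-a\|_\infty+\|\operatorname{Hess}F\|_\infty\le C\lambda.$$

*Proof.* For real functions on $\mathbb D_1$, set $\|f\|:=\|f\|_{W^{2,4}}+\|\Delta f\|_\infty$. This norm is complete and controls the $C^1$ norm. We claim that for every $f$ of finite norm, there is a real function $f^+$ with

$$\|f^+\|+\|f^+_{zz}-2u_zf_z\|_{L^\infty(\mathbb D_1)}\le C\lambda\|f\|.\tag{5.2}$$

Extend $2u_zf_z$ by zero. Mollifying $f$ justifies the product rule

$$\mu:=(2u_zf_z)_{\bar z}=2u_{z\bar z}f_z+2u_zf_{z\bar z}.$$

As $f_z$ and $f_{z\bar z}$ are bounded, we get $\|\mu\|_*\le C\lambda\|f\|$. Take $b$ and $q$ from Corollary 4.5, and define

$$f^+(z):=\frac2\pi\int_{\mathbb D_2}\log|z-\zeta|\,b(\zeta)\,dA(\zeta).$$

This function is real, and $f^+_{z\bar z}=b$ on $\mathbb D_2$. The Calderón–Zygmund inequality gives $\|f^+\|_{W^{2,4}(\mathbb D_2)}\le C\lambda\|f\|$.

The function $2u_zf_z-f^+_{zz}-q$ has $\bar z$-derivative $\mu-b_z-q_{\bar z}=0$ on $\mathbb D_2$. It is therefore holomorphic, with $L^4(\mathbb D_2)$ norm at most $C\lambda\|f\|$. Consequently, it is bounded by $C\lambda\|f\|$ on $\mathbb D_1$. Since $q$ obeys the same bound, (5.2) follows.

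Now set $f^0(x):=a\cdot x$ and $f^{n+1}:=(f^n)^+$. If $\lambda_0$ is small, the series $F:=\sum_nf^n$ converges geometrically, and $\|F-f^0\|\le C\lambda$. This bounds $\nabla F-a$ and $F_{z\bar z}$. Finally, $f^0_{zz}=0$, so

$$F_{zz}-2u_zF_z=\sum_{n\ge0}\big(f^{n+1}_{zz}-2u_zf^n_z\big),$$

which is bounded by $C\lambda$ by (5.2). ∎

### 5.1 The characterisation

Let $L(p)$ be the infimum of the numbers $L>0$ for which some $L$-smooth function near $p$ has $|\nabla F(p)|=1$. Define $L_{\mathrm{cvx}}(p)$ in the same way, using only strongly convex functions.

**Theorem 5.3** (Smooth functions, Lipschitz charts, and curvature). For a point $p$ of an Alexandrov surface, the following are equivalent:

1. Some function near $p$ is $L$-smooth for some $L$, and has nonzero gradient at $p$.
2. Some function on a convex neighbourhood of $p$ is strongly convex and uniformly smooth, and has nonzero gradient at $p$.
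3. The metric is Lipschitz Riemannian in some chart at $p$.
4. For some $K$, all small balls near $p$ satisfy $|\omega|(B(x,r))\le Kr$.

Moreover, for an absolute constant $C$,

$$\Theta(p)\le CL(p)\le CL_{\mathrm{cvx}}(p)\le C^2\Lambda(p)\le C^3\Theta(p).$$

*Proof.* The first inequality is Proposition 3.5, the second is trivial, and the third is Proposition 3.6. These also give (3) $\Rightarrow$ (2) $\Rightarrow$ (1) $\Rightarrow$ (4). It remains to prove the last inequality.

Let $\Theta(p)<K<\infty$. Apply Lemma 5.1 with $\rho$ so small that $\lambda:=CK\rho$ is below a sufficiently small absolute constant. Let $F_1,F_2$ be the functions given by Lemma 5.2 for the two coordinate vectors. The map $\Psi:=(F_1,F_2)$ is $C^1$, and $\|D\Psi-I\|\le C\lambda\le\frac12$. It is thus a bi-Lipschitz $C^1$ diffeomorphism from $\mathbb D_{1/2}$ onto an open set.

In the chart $\Psi$, the inverse of the metric tensor has entries

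$$g^{ij}=e^{-2u}\,\nabla F_i\cdot\nabla F_j=\delta^{ij}+O(\lambda).$$

As functions of the isothermal coordinate, these belong to $W^{1,4}$. Substituting the formula for the Hessian into their derivatives cancels all other terms involving $\nabla u$, and leaves

$$\nabla g^{ij}=e^{-2u}\big((\operatorname{Hess}F_i)\nabla F_j+(\operatorname{Hess}F_j)\nabla F_i\big)=O(\lambda).$$

Hence $g^{ij}$, and with it $g_{ij}$, is $C\lambda$-Lipschitz, also as a function of $\Psi$.

To return to the original metric, multiply $\Psi$ by $\rho/4$. The Lipschitz constant becomes at most $C\lambda/\rho\le CK$. An affine change of coordinates, with linear part close to the identity, sends $p$ to $0$ and makes $g(0)=I$. Thus $\Lambda(p)\le CK$, and we let $K\searrow\Theta(p)$. ∎

**Corollary 5.4** (Dichotomy). If $\Theta(p)=\infty$, then $p$ is a critical point of every $L$-smooth function defined near it. If $\Theta(p)<\infty$, then every vector of $T_pX$ is the gradient of a strongly convex, uniformly smooth function near $p$. In the latter case, every $L$-smooth $F$ satisfies $\Theta(p)|\nabla F(p)|\le CL$.

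*Proof.* For the first and last claims, apply Proposition 3.5 to $F/|\nabla F(p)|$ whenever $\nabla F(p)\neq0$. For the second, the proof of Proposition 3.6 applies to $a\cdot x+M|x|^2$ for any $a\in\mathbb R^2$, if $M$ is large enough. ∎

**Remark 5.5.** The construction of the chart uses only bounded integral curvature and (1.1). The converse needs the one-sided bound. Indeed, $u(z)=\int_0^{|z|}\sin(t^{-1/2})\,dt$ is Lipschitz and $\Delta u$ is locally a finite measure, but $|\Delta u|(\mathbb D_r)$ is of order $r^{1/2}$.

**Remark 5.6.** The dichotomy is specific to dimension two. On the product of a line and a cone of angle less than $2\pi$, the linear coordinate is $0$-smooth and has no critical points. Yet the singular points have no Lipschitz chart. We do not know the right criterion in higher dimensions.

## 6 Examples

### 6.1 Cube and cylinder

Under two-sided curvature bounds, small balls have curvature of order at most $r^2$, so $\Theta=0$. The two surfaces used in [12] illustrate the other possibilities.

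On the cube, $\omega$ consists of atoms at the vertices. Thus $\Theta=0$ on the faces and the open edges, while $\Theta=\infty$ at the vertices. Every convex, uniformly smooth function defined near a vertex is minimised there.

On a capped cylinder of radius $R$, the curvature is $1/R$ times length measure on the two rims. Hence $\Theta=2/R$ on the rims. Convex, uniformly smooth functions with any prescribed gradient exist there, despite the absence of an upper curvature bound. Their smoothness factor is necessarily at least a constant times $|\nabla F|/R$.

### 6.2 Convex surfaces

The induced metric of a $C^{1,\alpha}$ surface is in general only $\alpha$-Hölder in graph coordinates. For convex surfaces, there is a sharp threshold at which better coordinates exist.

**Theorem 6.1** (Hölder threshold). Every complete convex surface of class $C^{1,1/2}$ in $\mathbb R^3$ has a Lipschitz chart at each point. For each $\alpha\in(0,\frac12)$, there is a complete $C^{1,\alpha}$ convex surface that has no Lipschitz chart anywhere. On this surface, every $L$-smooth function on a connected open set is constant.

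*Proof.* On a convex surface, the curvature of a Borel set equals the area of its spherical image [3]. Suppose that the unit normal is $\frac12$-Hölder near $p$, with constant $H$. The spherical image of $B(x,r)$ then lies in a cap of chordal radius $H\sqrt r$, which has area at most $\pi H^2r$. Thus $\Theta(p)\le\pi H^2$, and Theorem 5.3 applies.

For the second claim, take a dense sequence $(x_k)$ in $\mathbb R^2$. Consider the graph of the convex $C^{1,\alpha}$ function

$$h(x):=\sum_kc_k|x-x_k|^{1+\alpha},\qquad c_k:=2^{-k}(1+|x_k|)^{-2}.$$

By convexity of the other summands,

$$h(x)\ge h(x_k)+\nabla h(x_k)\cdot(x-x_k)+c_k|x-x_k|^{1+\alpha}.$$

If $|q-\nabla h(x_k)|<c_kr^\alpha$, the minimum of $h(x)-q\cdot x$ over the closure of $\mathbb D(x_k,r)$ is therefore attained in the interior. So $\nabla h(\mathbb D(x_k,r))$ contains a disc of radius $c_kr^\alpha$.

It follows that small balls of radius $r$ about the point above $x_k$ have curvature at least a constant, depending on $k$, times $r^{2\alpha}$. As $2\alpha<1$, we get $\Theta=\infty$ on a dense set, and then everywhere by upper semicontinuity. Theorem 5.3 excludes Lipschitz charts. By Corollary 5.4, every $L$-smooth function has zero derivative along all geodesics in its domain, and so is locally constant. ∎

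### 6.3 A crease with endpoints

Finally, we show that isothermal charts cannot replace those of Section 5. Equip $\mathbb C$ with the length element $e^u|dz|$, where

$$u(z):=\frac1{2\pi}\int_{-1}^1\log\frac1{|z-t|}\,dt.$$

Since $u$ is continuous and superharmonic, and $e^u$ decays like $|z|^{-1/\pi}$, this is a complete surface of nonnegative curvature. Its curvature measure is Euclidean length on $[-1,1]$. Thus $\Theta<\infty$ everywhere, and every point has a Lipschitz chart.

However,

$$u_z=-\frac1{4\pi}\log\frac{z+1}{z-1}$$

is unbounded near $z=1$. Passing to another isothermal chart only composes $u$ with a conformal or anticonformal map and adds a harmonic function. The metric is therefore not Lipschitz in any isothermal chart at this point. For the same reason, the harmonic function $\operatorname{Re}z$ is not $C^{1,1}$ in the chart of Theorem 5.3, as its gradient has length $e^{-u}$; compare [11, Problem 1.9].
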